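\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FO}{\mathrm{FO}^2}
\newcommand{\CT}{\mathrm{C}^2}
\newcommand{\Logic}{\mathrm{C}^2(*,*,\{<,{+1}\})}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\inc}{\mathbf{inc}\,}
\newcommand{\dec}{\mathbf{dec}\,}
\newcommand{\nop}{\mathbf{skip}}
\newcommand{\free}{\mathsf{free}}
\newcommand{\busy}{\mathsf{busy}}
\newcommand{\fw}{\tau^{\rightarrow}}
\newcommand{\bw}{\tau^{\leftarrow}}

\title[Two-variable logic with counting over finite linear orders]
{A Short Decidability Proof for Two-variable Logic with Counting
over Finite Linear Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Two-variable logic, counting quantifiers, linear order,
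finite satisfiability, multicounter automata}

\begin{document}

\begin{abstract}
Charatonik and Witkowski proved that finite satisfiability is decidable
for two-variable logic with counting quantifiers, one linear order, its
successor relation, and any number of further unary and binary
predicates. We give a short proof of this theorem. Like the original, it
is a reduction to emptiness of multicounter automata, whose decidability
is the only result we use without proof. We let quantifiers range over
neighbours in a partial structure, and we use the same quantifiers to
guarantee that the structure can be completed. An automaton with five
kinds of transitions then suffices. The reduction takes exponential
time, even when numbers are written in binary.
\end{abstract}

\maketitle

\section{Introduction}

Satisfiability of first-order sentences becomes decidable when only two
variables are allowed~\cite{Scott,Mortimer}. The resulting logic $\FO$
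is \textsc{NExpTime}-complete~\cite{GKV}. It cannot axiomatise a linear
order, so orders have been added to it as built-in relations. Finite
satisfiability, with arbitrary further binary predicates, is decidable
for one linear order~\cite{Otto}, for two linear orders and the
successor of one of them~\cite{ZH,BKS}, and for any number of successor
relations without their orders~\cite{JMW}.

Another way to strengthen $\FO$ is to add counting quantifiers such as
$\exists^{\geq c}$. This gives the logic $\CT$, which is again
decidable~\cite{GOR,PST}, with \textsc{NExpTime}-complete satisfiability
and finite satisfiability problems~\cite{PH}. Charatonik and
Witkowski~\cite{CW} combined the two extensions. Their main theorem says
that finite satisfiability is decidable for $\CT$ with one linear order,
its successor, and arbitrary further unary and binary predicates. The
proof takes up more than half of their paper. It classifies 2-types into
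several kinds, recolours models to make them normal, guesses a frame of
star types, and tests the frame with a counter program written in a
language introduced for the purpose. We know of no other proof.

In this paper we prove the same theorem with a routine normal form and
two short lemmas. We treat \emph{partial} structures, in which only some
pairs have a 2-type, as models in their own right: a quantifier at an
element ranges over the neighbours of that element. A simple
multicounter automaton searches for such models
(Lemma~\ref{lem:automaton}), since it never has to inspect all pairs. A
partial model can be completed if the first few and the last few
elements of each 1-type are adjacent to all others. The key observation
is that neighbour counting can enforce this condition by itself
(Lemma~\ref{lem:completion}): if exactly $r$ elements are marked, then
being adjacent to all of them just means having $r$ marked neighbours.
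So the condition becomes part of the formula, and the automaton treats
it like any other counting constraint. No normal structures, star types
or frames are needed, and the automaton handles all 2-types by one rule.
As a by-product, the reduction takes only exponential time, with numbers
in binary.

Emptiness of multicounter automata is a form of the reachability problem
for vector addition systems, which is decidable~\cite{Mayr,Kosaraju} and
Ackermann-complete~\cite{LS,CO,Leroux}. Its decidability is the one
result that we quote, as does~\cite{CW}. Any proof of the theorem must
quote or reprove it, because there is also a reduction in the opposite
direction~\cite[Section~5]{CW}.

Several ingredients are borrowed, although we prove all that we need
about them. From~\cite{CW} we take the definition of the successor by
counting, the plan of building a partial structure from left to right
and filling it in with silent 2-types, and the use of two arrays of
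counters to avoid joining a pair twice. The pigeonhole argument that
finds a silent 2-type between extremal elements is also there
\cite[Section~6.3]{CW}; an unordered version is due to
Pratt-Hartmann~\cite{PH}. Extremal elements of 1-types are a standard
tool for $\FO$ with orders~\cite{Otto,ZH,BKS}. The normal form uses
Scott's renaming of subformulas~\cite{Scott}. Quantification over
neighbours is in the spirit of guarded logics~\cite{ANB}, and our marked
elements resemble the spy points of hybrid logic~\cite{BS}. Our
contribution is the reduction in Lemma~\ref{lem:completion} and the
resulting simplification of the automaton.

\section{Preliminaries}

A signature is a finite set of unary and binary predicate symbols that
includes~$<$. Formulas of $\CT$ use the variables $x$ and $y$, equality,
Boolean connectives, the quantifiers $\forall$ and $\exists$, and the
quantifiers $\exists^{<c}$, $\exists^{\leq c}$, $\exists^{=c}$,
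$\exists^{\geq c}$, $\exists^{>c}$, with $c\in\mathbb N$ in binary. A
structure is \emph{ordered} if it is finite and non-empty, $<$ is a
strict linear order on it, and the symbol ${+1}$, if present, denotes
the successor relation of~$<$. Following~\cite{CW}, we write $\Logic$
for $\CT$ over ordered structures, with no bound on the number of other
unary and binary symbols. A sentence is \emph{finitely satisfiable} if
it has an ordered model.

A \emph{multicounter automaton} has finitely many states, one of them
initial and some of them final, and finitely many counters with values
in $\mathbb N$. Each of its finitely many transitions leads from a state
to a state and carries an instruction $\inc z$, $\dec z$ or $\nop$,
where $z$ is a counter. These add one to $z$, subtract one from $z$, and
do nothing, respectively; $\dec z$ is enabled only when $z>0$. A
transition with two instructions abbreviates two transitions through a
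fresh intermediate state. A run is \emph{accepting} if it leads from the
initial state to a final state and all counters are zero at both ends.
The automaton is \emph{non-empty} if it has an accepting run.

\begin{theorem}[Mayr~\cite{Mayr}, Kosaraju~\cite{Kosaraju}]
\label{thm:vas}
It is decidable whether a given multicounter automaton is non-empty.
\end{theorem}

\section{Finite satisfiability of $\Logic$}

We bring the input sentence to a normal form, reduce the existence of a
model to the existence of a partial model, and construct an automaton
that searches for the latter.

\subsection{Normal form}

\begin{lemma}\label{lem:nf}
From a sentence $\varphi$ of $\Logic$ one can compute in polynomial time
a formula
\begin{equation}\label{eq:nf}
\chi(x)\;=\;\alpha(x)\wedge\bigwedge_{h=1}^{m}
\bigl(P_h(x)\leftrightarrow\exists^{\geq c_h}y\,\psi_h(x,y)\bigr)
\end{equation}
without the symbol ${+1}$, where the $P_h$ are unary predicates and
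$\alpha$ and the $\psi_h$ are quantifier-free, such that $\varphi$ is
finitely satisfiable if and only if $\forall x\,\chi(x)$ is.
\end{lemma}

\begin{proof}
Replace ${+1}$ by a fresh binary symbol $s$ and add the conjuncts
\[
\forall x\forall y\,\bigl(s(x,y)\to x<y\bigr),\qquad
\forall x\,\bigl((\exists y\;x<y)\to\exists y\,s(x,y)\bigr),\qquad
\forall y\,\exists^{\leq 1}x\,s(x,y).
\]
The successor relation of $\{1,\dots,n\}$ satisfies them. Conversely,
they imply that $n$ has no $s$-successor and, by downward induction on
$i<n$, that $i+1$ is the unique $s$-successor of~$i$. Indeed, $i$ has an
$s$-successor, all its $s$-successors exceed $i$, and every $j>i+1$
already has the $s$-predecessor $j-1$.

Now take an innermost quantified subformula, say $Qy\,\psi$. It is
equivalent to a Boolean combination of at most two formulas
$\exists^{\geq c}y\,\psi'$ with $\psi'\in\{\psi,\neg\psi\}$. Replace
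each of these by an atom $P(x)$ with $P$ fresh, and set aside the
definition $\forall x\,(P(x)\leftrightarrow\exists^{\geq c}y\,\psi')$.
(If the bound variable is $x$, exchange the two variables when writing
the definition, and substitute $P(y)$.) Repeat until a quantifier-free
formula $\beta(x,y)$ remains, and put $\alpha(x)=\beta(x,x)$. Every
structure has an expansion satisfying the definitions. Under the
definitions each replacement preserves truth for all values of $x$ and
$y$, so the sentence is equivalent to $\forall x\,\alpha(x)$. Each step
replaces $Qy\,\psi$ by at most two atoms and sets aside at most two
copies of $\psi$, so the process takes polynomial time.
\end{proof}

\subsection{Types and partial structures}

From now on signatures do not contain ${+1}$. A \emph{1-type} is the set
of literals in $x$ that hold of some element of some ordered structure.
A \emph{2-type} is the set of literals in $x,y$ that hold of some pair
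$a<b$ in some ordered structure; thus all our 2-types contain $x<y$. The
types over a signature are easily listed, since only the atoms with $=$
and $<$ are constrained. A 2-type $\tau$ determines the 1-types
$\tp_1(\tau)$ of $x$ and $\tp_2(\tau)$ of $y$. For a quantifier-free
$\psi$, it also determines the truth values of both $\psi(x,y)$ and
$\psi(y,x)$.

\begin{definition}[Partial structure]
A \emph{partial structure} consists of a finite non-empty linearly
ordered set, a 1-type $\tp(a)$ for each element $a$, and a set of pairs
$a<b$ called \emph{edges}. Each edge $(a,b)$ carries one 2-type $\tau$,
with $\tp_1(\tau)=\tp(a)$ and $\tp_2(\tau)=\tp(b)$. The
\emph{neighbours} of $a$ are $a$ itself and the elements, smaller or
greater, that share an edge with~$a$.
\end{definition}

If $\psi$ is quantifier-free and $b$ is a neighbour of $a$, then
$\psi(a,b)$ has a truth value. So the following definition makes sense.

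\begin{definition}[Partial model]
A \emph{local formula} $\xi(x)$ is a Boolean combination of atoms in $x$
and formulas $\exists^{\geq c}y\,\psi(x,y)$ with $\psi$ quantifier-free.
In a partial structure, $\exists^{\geq c}y\,\psi(x,y)$ holds at $a$ if
at least $c$ neighbours $b$ of $a$ satisfy $\psi(a,b)$. A \emph{partial
model} of $\xi$ is a partial structure in which $\xi$ holds at every
element.
\end{definition}

The formula $\chi$ in~\eqref{eq:nf} is local. An ordered model of
$\forall x\,\chi(x)$ is the same thing as a partial model of $\chi$ in
which all pairs $a<b$ are edges.

\subsection{Completion of partial models}

Not every partial model can be completed: any partial structure without
edges satisfies $\neg\exists^{\geq1}y\;x\neq y$ everywhere. We therefore
strengthen the formula.

Let $\chi$ be as in~\eqref{eq:nf}, over a signature $\Sigma$, and put
\[
d=c_1+\dots+c_m,\qquad k=2d+1,\qquad N=2k\cdot 2^{|\Sigma|}.
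\]
Let $x\sim y$ say that $x$ and $y$ have the same 1-type over $\Sigma$.
This is the conjunction of all formulas $P(x)\leftrightarrow P(y)$ and
$R(x,x)\leftrightarrow R(y,y)$, for unary $P$ and binary $R$ in
$\Sigma$. Take a unary predicate $H\notin\Sigma$ and call the elements
that satisfy it \emph{hubs}. For $1\leq r\leq N$, let $\chi_r(x)$ be the
conjunction of $\chi(x)$ and the two local formulas
\begin{gather}
\exists^{\geq r}y\,H(y),\label{eq:all}\\
H(x)\vee\Bigl(\exists^{\geq k}y\,\bigl(H(y)\wedge y\sim x\wedge y<x\bigr)
\wedge\exists^{\geq k}y\,\bigl(H(y)\wedge y\sim x\wedge x<y\bigr)\Bigr).
\label{eq:sides}
\end{gather}

\begin{lemma}\label{lem:completion}
The sentence $\forall x\,\chi(x)$ is finitely satisfiable if and only
if, for some $r\in\{1,\dots,N\}$, the formula $\chi_r$ has a partial
model with exactly $r$ hubs.
\end{lemma}

\begin{proof}
First, take an ordered model of $\forall x\,\chi(x)$ and regard all
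pairs $a<b$ as edges. For each 1-type, declare its $k$ least and its $k$
greatest realisations to be hubs (all of them, if there are fewer
than~$k$). There are at most $2^{|\Sigma|}$ 1-types, so the number $r$
of hubs lies between $1$ and $N$. Every hub is a neighbour of every
element, and every non-hub has $k$ hubs of its own 1-type on each side.
Hence $\chi_r$ holds everywhere.

Second, take a partial model of $\chi_r$ with exactly $r$ hubs.
By~\eqref{eq:all}, every hub is a neighbour of every element. Call a
2-type, or an edge that carries it, \emph{silent} if it satisfies
\[
\bigwedge_{h=1}^m\Bigl(\bigl(\psi_h(x,y)\to P_h(x)\bigr)\wedge
\bigl(\psi_h(y,x)\to P_h(y)\bigr)\Bigr).
\]
If an edge is not silent, then its ends can be named $e$ and $e'$ so
that $\neg P_h(e)$ and $\psi_h(e,e')$ hold for some $h$. Charge the edge
to $e$. Since $\chi$ holds at $e$, for each $h$ with $\neg P_h(e)$ fewer
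than $c_h$ neighbours $e'$ satisfy $\psi_h(e,e')$. So at most $d$ edges
are charged to any one element.

Let $a<b$ be a pair that is not an edge. Then neither $a$ nor $b$ is a
hub. By~\eqref{eq:sides} there are a set $U$ of $k$ hubs $a'<a$ with
$a'\sim a$, and a set $V$ of $k$ hubs $b'>b$ with $b'\sim b$. All $k^2$
pairs in $U\times V$ are edges. At most $2kd<k^2$ of them are charged to
one of their ends, so one of them is silent. Let $\tau_{ab}$ be the
restriction of its 2-type to $\Sigma$. Then $\tau_{ab}$ is silent, and
$\tp_1(\tau_{ab})$ and $\tp_2(\tau_{ab})$ are the 1-types of $a$ and $b$
over~$\Sigma$.

Now forget $H$ and make every such pair $(a,b)$ an edge of type
$\tau_{ab}$. The result is an ordered structure, and we check that
$\chi$ holds at each element $e$. The truth values of $\alpha(e)$ and
$P_h(e)$ have not changed. If $P_h(e)$ holds, then at least $c_h$
neighbours $e'$ satisfied $\psi_h(e,e')$ before, and they still do. If
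$P_h(e)$ fails, then fewer than $c_h$ did, and no new neighbour does,
because all new edges are silent.
\end{proof}

\subsection{An automaton for partial models}

Let $\xi(x)$ be any local formula over a signature containing $H$, and
let $r\geq1$. Let $\exists^{\geq t_i}y\,\theta_i(x,y)$, for
$1\leq i\leq\ell$, be the quantified subformulas of $\xi$, and put
$t=\max(1,t_1,\dots,t_\ell)$.

A \emph{record} is a pair $(\pi,\bar n)$, where $\pi$ is a 1-type and
$\bar n\in\{0,\dots,t\}^\ell$. The record of an element $a$ of a partial
structure has $\pi=\tp(a)$, and its $n_i$ is the number of neighbours
$b$ with $\theta_i(a,b)$, truncated at $t$. A record is \emph{good} if
$\xi$ is true when its atoms in $x$ are read from $\pi$ and its $i$-th
quantified subformula is read as $n_i\geq t_i$. Thus $\xi$ holds at an
element exactly when the record of that element is good.

Records are easy to maintain. An element of 1-type $\pi$ that lies on no
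edge has the record $\rho_\pi=(\pi,\bar n)$, where $n_i$ is the truth
value, $0$ or $1$, of $\theta_i(x,x)$ under $\pi$. For a 2-type $\tau$,
let $\fw$ and $\bw$ in $\{0,1\}^\ell$ list the truth values under $\tau$
of the formulas $\theta_i(x,y)$ and $\theta_i(y,x)$, respectively.
Suppose that $a<b$ have records $\rho$ and $\sigma$ and are not yet
joined. Joining them by an edge of type $\tau$ changes their records to
$\rho\oplus\fw$ and $\sigma\oplus\bw$, where $\oplus$ adds to the vector
component and truncates at $t$. No other record changes.

The automaton $M(\xi,r)$ has two counters, $\free[\rho]$ and
$\busy[\rho]$, for each record $\rho$. Its states are the numbers
$j\in\{0,\dots,r\}$ and the pairs $(j,\sigma)$ of such a number and a
record. The initial state is $0$ and the only final state is $r$. The
transitions are listed in Figure~\ref{fig:automaton}. Informally, $j$
counts the hubs created so far, $\sigma$ is the record of the newest
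element, and the counters keep the records of earlier elements. An
element becomes busy when it is joined to the newest one, so it cannot
be joined to it again.

\begin{figure}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
name & states & instructions & condition\\
\hline
\emph{create} & $j\to(j+[\pi],\rho_\pi)$ & $\nop$ & $j+[\pi]\leq r$\\
\emph{link} & $(j,\sigma)\to(j,\sigma\oplus\bw)$ &
  $\dec\free[\rho]$; $\inc\busy[\rho\oplus\fw]$ &
  $\rho,\sigma$ have 1-types $\tp_1(\tau),\tp_2(\tau)$\\
\emph{store} & $(j,\sigma)\to j$ & $\inc\free[\sigma]$ & \\
\emph{release} & $j\to j$ & $\dec\busy[\rho]$; $\inc\free[\rho]$ & \\
\emph{retire} & $j\to j$ & $\dec\free[\rho]$ & $\rho$ is good\\
\hline
\end{tabular}
\caption{The transitions of $M(\xi,r)$, for all $j$, all 1-types $\pi$,
all 2-types $\tau$ and all records $\rho,\sigma$. Here $[\pi]$ is $1$ if
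$H(x)\in\pi$, and $0$ otherwise.}
\label{fig:automaton}
\end{figure}

\begin{lemma}\label{lem:automaton}
The automaton $M(\xi,r)$ is non-empty if and only if $\xi$ has a partial
model with exactly $r$ hubs.
\end{lemma}

\begin{proof}
First, we build a partial structure along an accepting run. View each
counter as a box that contains as many elements as its value. In a state
$(j,\sigma)$ one further element is \emph{held}. A \emph{create} step
adds a new greatest element, with 1-type $\pi$ and no edges, and holds
it. A \emph{link} step takes any element from $\free[\rho]$, joins it to
the held element by an edge of type $\tau$, and puts it into
$\busy[\rho\oplus\fw]$. A \emph{store} step puts the held element into
$\free[\sigma]$, and a \emph{release} step moves an element from
$\busy[\rho]$ to $\free[\rho]$. A \emph{retire} step takes an element
out of $\free[\rho]$; it stays in the structure but gets no further
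edges. Two invariants hold.
\begin{enumerate}
\item[(i)] A held element is the greatest one, and none of its
neighbours is in a $\free$ box.
\item[(ii)] In state $(j,\sigma)$ the held element has record $\sigma$.
Elements in $\free[\rho]$ or $\busy[\rho]$ have record $\rho$. Retired
elements have good records.
\end{enumerate}
Invariant (i) holds right after \emph{create}. Until the next
\emph{store} only \emph{link} steps occur, and each of them makes the
new neighbour busy and puts nothing into a $\free$ box. By (i), a
\emph{link} step joins a pair $a<b$, with $b$ held, that is not yet an
edge. By (ii) and the condition of the transition, $\tau$ agrees with
the 1-types of $a$ and $b$. So the step yields a partial structure, in
which the records of $a$ and $b$ are $\rho\oplus\fw$ and
$\sigma\oplus\bw$. Hence \emph{link} preserves (ii). So do the other
steps, which change the record of no existing element.

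Throughout the run, $j$ is the number of hubs. At the end there are
therefore exactly $r\geq1$ hubs, nothing is held, and all boxes are
empty. So every element is retired, and by (ii) we have a partial model
of~$\xi$.

Second, let $a_1<\dots<a_n$ be the elements of a partial model with
exactly $r$ hubs. For $i=1,\dots,n$ in turn, create $a_i$, link it once
to each smaller neighbour using the 2-type of their edge, store it, and
release all busy elements. All these steps are enabled, since there are
only $r$ hubs and all earlier elements are free when $a_i$ is created.
They rebuild the given partial model and end in state $r$, with each
element in the $\free$ box of its record. All these records are good, so
we can retire every element. This gives an accepting run.
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
It is decidable whether a given sentence $\varphi$ of $\Logic$ is
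finitely satisfiable. More precisely, in time $2^{|\varphi|^{O(1)}}$ one
can construct a multicounter automaton that is non-empty if and only if
$\varphi$ is finitely satisfiable.
\end{theorem}

\begin{proof}
Compute $\chi$ by Lemma~\ref{lem:nf}. By Lemmas~\ref{lem:completion}
and~\ref{lem:automaton}, $\varphi$ is finitely satisfiable if and only
if one of the automata $M(\chi_1,1),\dots,M(\chi_N,N)$ is non-empty.
This is decidable by Theorem~\ref{thm:vas}.

To obtain a single automaton, take the disjoint union of these automata
and add a new initial state with $\nop$ transitions to the old ones. The
numbers $|\Sigma|$, $m$ and $\log N$ are polynomial in $|\varphi|$. For
each $\chi_r$ we have $\ell\leq m+3$ and $t\leq N$. So each of the $N$
automata is built from at most $2^{|\Sigma|+1}(N+1)^{m+3}$ records and
at most $2^{4(|\Sigma|+1)}$ 2-types, and all transitions can be listed
within the stated time.
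\end{proof}

\section{Conclusion}

We have reproved the decidability of finite satisfiability for $\Logic$
by an exponential-time reduction to non-emptiness of multicounter
automata. An automaton without zero tests cannot directly check that it
has considered every pair of elements. Lemma~\ref{lem:completion}
removes the need for that check, at the price of two conjuncts and a
bounded count of hubs. The argument uses finiteness to define the
successor, to choose the hubs and to obtain a finite run, and it says
nothing about infinite models.

\end{document}
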